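# Stable dimension reduction of metric trees: three leaves in the plane, about d²/2 in dimension d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological signatures of tree-structured data are commonly computed from a low-dimensional picture of the data. Every finite metric tree can be drawn in the plane with its exact lengths. We show that this cannot be done stably, and determine almost exactly how many dimensions stability costs. Call a dimension reduction method *stable* if the distances in its output depend continuously on the input tree, whose leaves may be labelled. For $d\ge2$ and $k>d(d+1)/2$, every stable method into $\mathbb R^d$ identifies two points, at least a fifth of the diameter apart, of some tree with $k$ leaves. Conversely, for $d\ge5$ and $k\le(d-1)(d-2)/2+2$, there exist stable methods that preserve the intrinsic metric of all trees with $k$ leaves to any prescribed accuracy. The least possible dimension is thus $\sqrt{2k}+O(1)$. If a stable method must also have continuous coordinates, or always use all $d$ dimensions, or ignore the labels, then the limit is exactly $d+1$ leaves. In the plane each of these worst-case limits equals three. The construction rests on a sharp rank theorem for continuous families of quadratic forms.

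*Keywords:* Topological data analysis, Metric trees, Dimension reduction, Stability, Borsuk–Ulam theorem, Cell trajectory inference

## 1. Introduction

Metric trees model branching processes such as cell differentiation. Vandaele, Rieck, Saeys and De Bie [21] summarize such a tree by the persistence diagram of its normalized centrality. They prove that any graph with short edges and approximately correct path lengths gives approximately the correct diagram. For gene expression data, however, the graph is built on a low-dimensional picture, since raw distances are unreliable [20]. Working with two-dimensional diffusion maps of 188 data sets, the authors of [21] found it hard to detect more than three leaves.

This raises the question of whether a better dimension reduction method would remove the difficulty. No single tree presents an obstacle, because trees are planar. But the purpose of a stable signature is lost if the step before it reacts discontinuously to small changes in the data. We therefore ask how many leaves a *stable* method can display in $\mathbb R^d$.

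In the plane the answer is three, for every method. In higher dimensions there are two answers: exactly $d+1$ for several natural classes of methods, and about $d^2/2$ in general.

### 1.1. Contributions

- We prove that a compact $m$-dimensional family of finite sets of nonzero vectors admits a continuous family of semidefinite forms of rank at most $r$ that are positive on these vectors, provided $r\ge3$ and $m<r(r+1)/2$. The bound on $m$ is sharp (Theorem 2.1).
- For $d\ge 2$, we show that every stable method fails on some tree with $k>d(d+1)/2$ leaves. We also bound from below the jumps that an unstable method needs to avoid this (Theorem 2.2).
- We prove that stable methods exist with only two more dimensions than this lower bound requires (Theorem 2.3 and Corollary 2.1).
- We find the exact limit $d+1$ for three restricted classes of methods (Theorem 2.4).
- We derive consequences for persistence diagrams, finite samples, and shapes other than trees (Section 3).

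### 1.2. Background on trees and their pictures

For $k\ge3$, let $\mathcal T_k$ be the set of metric trees of diameter 1 with exactly $k$ leaves, labelled $\ell_1,\dots,\ell_k$. Such a tree is determined by the distances between its leaves, and we use these distances to topologize $\mathcal T_k$ (compare [4]). For $x,y\in T$ we have
$$d_T(x,y)=\max_i|d_T(x,\ell_i)-d_T(y,\ell_i)|.$$
We say that points $x_n\in T_n$ converge to $x\in T$ if $T_n\to T$ and $d_{T_n}(x_n,\ell_i)\to d_T(x,\ell_i)$ for all $i$.

**Definition 1.1.** A *$d$-dimensional method* $F$ assigns to each $T\in\mathcal T_k$ a map $F_T:T\to\mathbb R^d$. Put
$$D_F(T,x,y):=\|F_T(x)-F_T(y)\|^2 .$$
The method is *stable* if $D_F$ is continuous. Its *jump* is
$$J(F):=\sup_{(T,x,y)}\ \limsup_{(T',x',y')\to(T,x,y)}|D_F(T',x',y')-D_F(T,x,y)|.$$

This is a weak notion of stability. It asks for no modulus of continuity, and the picture may be rotated or reflected arbitrarily from one tree to the next. The method may also use the labels. It can therefore use a root, ambient coordinates, or any other information that varies continuously with the labelled tree.

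**Definition 1.2.** For $Z\subset\mathbb R^d$, let $d_Z$ denote the infimal length of paths inside $Z$. With $Z=F_T(T)$, the *distortion* of $F_T$ is
$$\sup_{x,y\in T}|d_Z(F_T(x),F_T(y))-d_T(x,y)|.$$
We say that $F$ *folds* $T$ if $F_T(x)=F_T(y)$ for two points with $d_T(x,y)\ge1/5$.

A fold forces distortion at least $1/5$, however the picture is rescaled.

We use standard algebraic topology [12], and the following selection theorem.

**Michael's theorem** [17, Theorem 1.2]. *Let $X$ be a compact metric space of covering dimension at most $m$, and $Y$ a completely metrizable space. Let $\varphi$ be a lower semicontinuous map from $X$ to the nonempty closed subsets of $Y$. Suppose its values are $(m-1)$-connected and form an equi-locally $(m-1)$-connected family. Then every continuous selection of $\varphi$ over a closed subset of $X$ extends to $X$.*

We apply it when $Y$ is an open subset of a sphere bundle over $X$, and $\varphi(b)$ is the fibre of $Y$ over $b$. The projection is then open, and every point of $Y$ has arbitrarily small neighborhoods that meet each fibre in a ball or not at all. Hence we only need to check that the fibres are nonempty and $(m-1)$-connected.

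### 1.3. Related work

We know of no earlier bounds on the dimension needed to display trees stably. The closest lines of work are the following.

*Embedding one space.* Gupta [11] bounds the Euclidean distortion of a tree in $\mathbb R^d$ in terms of its number of leaves. Chalmers [6] studies the number of coordinates needed for isometric embeddings of trees. Bates [3] bounds the number of eigenfunctions needed to embed a manifold. These results do not ask the picture to vary continuously with the input.

*Limits of dimension reduction.* Landweber et al. [14] and Lui et al. [15] use topological arguments to show that a fixed continuous map to a lower dimension has large fibres. In our setting the data are one-dimensional and the map is chosen after seeing them. Chari and Pachter [7] use equidistant cells to criticize single-cell visualizations. The label-blind case of Theorem 2.4(b) is the same elementary observation.

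*Continuity of algorithms.* The cost of requiring continuous output has been studied in kinetic geometry [16] and for canonical forms in machine learning [9]. Using a Borsuk–Ulam theorem to bound discontinuities goes back to Dubins and Schwarz [8].

*Low-rank forms.* The number $r(r+1)/2$ is familiar from the rank bounds of Barvinok [1,2] and Pataki [18]. They bound the rank of one matrix in terms of a number of linear equations. Theorem 2.1 concerns a continuous family of matrices, allows any finite number of strict inequalities, and counts parameters. Lemma 2.1 is a known type of Borsuk–Ulam theorem [10,19]. Lemma 2.2 follows the usual approach to complements of arrangements [23].

## 2. Stable dimension reduction

Consider the X- and H-structured trees of [21, Fig. 1]. An X with four labelled leaves can open into an H in three ways, namely $12|34$, $14|23$ and $13|24$. Suppose the X is drawn in the plane with cyclic order $1,2,3,4$. Then the third H cannot be drawn nearby without a crossing.

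A third dimension removes this crossing, but we must decide which strand passes on top. For a single crossing the two choices are mirror images, and Definition 1.1 does not distinguish them. For several simultaneous crossings, the relative choices matter. Section 2.1 determines how many dimensions such choices require. Sections 2.2–2.4 apply this to trees.

### 2.1. Stability through low-rank forms

**Lemma 2.1.** *For $0\le i<j\le r$, let $f_{ij}:S^1\times\dots\times S^r\to\mathbb R$ be continuous. Suppose that for all signs $\sigma_1,\dots,\sigma_r$, with $\sigma_0=1$,*
$$f_{ij}(\sigma_1v_1,\dots,\sigma_rv_r)=\sigma_i\sigma_jf_{ij}(v_1,\dots,v_r).\tag{1}$$
*Then the $f_{ij}$ have a common zero.*

**Proof.** Let $L_j$ be the tautological line bundle of the $j$th factor of $\mathbb{RP}^0\times\dots\times\mathbb{RP}^r$. The functions define a section of $\bigoplus_{i<j}L_i\otimes L_j$. In the cohomology ring $\mathbb F_2[t_0,\dots,t_r]/(t_j^{j+1})$, the top Stiefel–Whitney class of this bundle is the Vandermonde determinant
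$$\prod_{i<j}(t_i+t_j)=\sum_\pi\prod_jt_j^{\pi(j)},$$
where $\pi$ ranges over the permutations of $\{0,\dots,r\}$. A term survives only if $\pi(j)\le j$ for all $j$, which means that $\pi$ is the identity. The class is therefore nonzero, and every section has a zero. □

For a positive semidefinite matrix $Q$, write $Q[v]:=v^\top Qv$. Recall that $Q[v]=0$ if and only if $Qv=0$.

**Lemma 2.2.** *Let $q\ge4$, and let $S\subset\mathbb R^q\setminus\{0\}$ be finite and nonempty. Let $\Sigma$ be the space of singular positive semidefinite $q\times q$ matrices of trace 1. Then*
$$G:=\{Q\in\Sigma:Q[v]>0\text{ for all }v\in S\}$$
*is nonempty and $\big(q(q-1)/2-2\big)$-connected.*

**Proof.** The space $\Sigma$ is the boundary of a convex body. Radial projection from $I/q$ identifies it with a round sphere of dimension $n=q(q+1)/2-2$. The complement $K=\Sigma\setminus G$ is the union of the compact convex sets
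$$K_v=\{Q\in\Sigma:Qv=0\},\qquad v\in S.$$

Each $K_v$ has dimension $q(q-1)/2-1$, so it projects into a great subsphere of codimension $q-1\ge3$. By general position, $G$ is nonempty, connected and simply connected.

The nonempty intersections of the sets $K_v$ correspond to the proper nonzero subspaces spanned by subsets of $S$. By the nerve theorem [5], $K$ is homotopy equivalent to the order complex of these subspaces. This complex has dimension at most $q-2$. Alexander duality gives
$$\tilde H_i(G)\cong\tilde H^{n-1-i}(K)=0\qquad\text{for } i\le n-q=q(q-1)/2-2.$$
The Hurewicz theorem completes the proof. □

**Theorem 2.1.** *Let $r\ge3$, and let $B$ be a compact metric space of covering dimension $m<r(r+1)/2$. Let $S\subset B\times(\mathbb R^N\setminus\{0\})$ be compact, with finite fibres $S_b$. Then there is a continuous family $(Q_b)_{b\in B}$ of positive semidefinite $N\times N$ matrices of rank at most $r$ such that $Q_b[v]>0$ for all $(b,v)\in S$. The statement is false for $m=r(r+1)/2$.*

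**Proof.** After adding one fixed vector to every fibre, we may assume that all $S_b$ are nonempty. The family $Q_b=I$ satisfies everything except the rank condition. It therefore suffices to turn a family of rank at most $q$, where $q>r$, into one of rank at most $q-1$.

By compactness there is $\tau>0$ with $Q_b[v]\ge2\tau\|v\|^2$ on $S$. Obtain $Q_b^\flat$ from $Q_b$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda-\tau,0\}$. This family is continuous, and $Q_b^\flat[v]\ge\tau\|v\|^2$ on $S$. In particular $\operatorname{tr}Q_b^\flat>0$. Let $\lambda_q(b)$ be the $q$th largest eigenvalue of $Q_b$. Wherever $\lambda_q(b)\le\tau$, the rank of $Q_b^\flat$ is already less than $q$.

Over the compact set $X=\{\lambda_q\ge\tau\}$, the ranges $V_b$ of $Q_b$ form a vector bundle of rank $q$. The positive semidefinite matrices of trace 1 whose range is a proper subspace of $V_b$ form a sphere bundle over $X$. Let $Y$ consist of those pairs $(b,R)$ in this bundle for which $R[v]>0$ for all $v\in S_b$. Since $S$ is compact, $Y$ is open.

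The vectors in $S_b$ have nonzero orthogonal projections onto $V_b$, so Lemma 2.2 applies to each fibre of $Y$. The fibres are $(m-1)$-connected because
$$m-1\le r(r+1)/2-2\le q(q-1)/2-2 .$$
By Michael's theorem, the section $Q_b^\flat/\operatorname{tr}Q_b^\flat$ over $\{\lambda_q=\tau\}$ extends to a section $R_b$ of $Y$ over $X$. Define
$$Q_b':=\begin{cases}Q_b^\flat&\text{if }\lambda_q(b)\le\tau,\\ (\operatorname{tr}Q_b^\flat)\,R_b&\text{if }\lambda_q(b)\ge\tau.\end{cases}$$
This family is continuous, positive on $S$, and of rank at most $q-1$.

For sharpness, take $B=\mathbb{RP}^1\times\dots\times\mathbb{RP}^r$ and $\mathbb R^N=\bigoplus_{j=0}^r\mathbb R^{j+1}$. Over $([v_1],\dots,[v_r])$, let the fibre be $\{v_0,\pm v_1,\dots,\pm v_r\}$. Here $v_j$ is a unit vector in the $j$th summand, and $v_0$ is fixed. For any continuous family $Q_b$ that is positive on $S$, the functions $v_i^\top Q_bv_j$ satisfy (1). At a common zero, $Q_b$ has rank at least $r+1$. □

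### 2.2. A lower bound for metric trees

**Theorem 2.2.** *Let $d\ge2$ and $k>d(d+1)/2$. Every stable $d$-dimensional method on $\mathcal T_k$ folds some tree. More generally, every $d$-dimensional method $F$ on $\mathcal T_k$ satisfies*
$$\inf\{D_F(T,x,y):d_T(x,y)\ge1/5\}\le2d\,J(F).$$

**Proof.** We construct a family of trees, each with $d+1$ pairs of distant points. For some member of the family, the $d+1$ displayed difference vectors will be pairwise orthogonal.

For $j\ge2$, let
$$P^j:=\{v\in[-1,1]^{j+2}:\max v=1,\ \min v=-1\}.$$
Centering and normalizing gives an odd homeomorphism from $P^j$ to $S^j$. The *spine* of $v\in P^j$ is the segment $[-1,1]$, with $j+2$ numbered *ports* located at the coordinates of $v$. Both ends are ports. Reflection identifies the spines of $v$ and $-v$. It preserves the numbering of the ports and exchanges the two ends.

Given $v_j\in P^j$ for $2\le j\le d$, build a tree as follows. For each $2\le j<d$, glue port 1 of spine $j$ to port $j$ of spine $d$. At each port not used in a gluing, attach an edge of length 2 that ends in a leaf. The number of leaves is
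$$4+\sum_{j=2}^{d-1}(j+1)=\frac{d(d+1)}2+1.$$
Attach any further leaves, also by edges of length 2, at port 1 of spine $d$. Label the leaves in a fixed way according to their ports. The diameter is at most 10. Rescaling it to 1 gives a tree $T(v)\in\mathcal T_k$. This tree depends continuously on the $v_j$, and is unchanged when any $v_j$ changes sign.

We now choose the pairs $(x_j,y_j)$. For $j\ge2$, they are the ends $+1$ and $-1$ of spine $j$. Put $(x_0,y_0)=(\ell_1,\ell_2)$. As a further parameter $v_1$ runs around $S^1$, let $(x_1,y_1)$ run through the loop
$$(\ell_1,\ell_2)\to(\ell_1,\ell_3)\to(\ell_2,\ell_3)\to(\ell_2,\ell_1)\to(\ell_3,\ell_1)\to(\ell_3,\ell_2)\to(\ell_1,\ell_2).\tag{2}$$
Each step takes one sixth of the circle. During a step, one point rests at a leaf and the other moves at constant speed between the other two leaves.

All these points depend continuously on $v=(v_1,\dots,v_d)$, and $d_{T(v)}(x_j,y_j)\ge1/5$ for every $j$. Changing the sign of $v_j$ exchanges $x_j$ with $y_j$ and fixes the other pairs. Let
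$$z_j:=F_{T(v)}(x_j)-F_{T(v)}(y_j),\qquad f_{ij}:=\langle z_i,z_j\rangle.$$
The $f_{ij}$ satisfy (1). Omitting the tree from the notation, we also have
$$2f_{ij}=D_F(x_i,y_j)+D_F(y_i,x_j)-D_F(x_i,x_j)-D_F(y_i,y_j).\tag{3}$$

If $F$ is stable, the $f_{ij}$ are continuous. By Lemma 2.1, the vectors $z_0,\dots,z_d\in\mathbb R^d$ are pairwise orthogonal for some $v$. One of them must vanish, which is a fold.

In general, assume $J(F)<\infty$ and fix $\gamma>2J(F)$. By (3), each $v$ has a neighborhood on which $|f_{ij}-f_{ij}(v)|\le\gamma$ for all $i<j$. A partition of unity then gives continuous functions uniformly within $\gamma$ of the $f_{ij}$. Averaging them over the sign changes, with weights $\sigma_i\sigma_j$, makes them satisfy (1) and preserves this bound. At their common zero, $|\langle z_i,z_j\rangle|\le\gamma$ for all $i\ne j$. The Gram matrix of $z_0,\dots,z_d$ is singular, so it is not strictly diagonally dominant. Hence $\|z_j\|^2\le d\gamma$ for some $j$. Now let $\gamma\downarrow2J(F)$. □

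**Remark 2.1.** Every leaf in this proof is attached by an edge of length at least $1/5$. The failure is therefore not caused by leaves that are too short to matter.

### 2.3. A nearly matching construction

We first draw all trees in the plane, continuously and with finitely many crossings. We then separate the crossings by Theorem 2.1.

**Theorem 2.3.** *Let $d\ge5$, $3\le k\le(d-1)(d-2)/2+2$, and $\epsilon>0$. There is a stable $d$-dimensional method on $\mathcal T_k$ for which every $F_T$ is $(1+\epsilon)$-Lipschitz and has distortion at most $\epsilon$.*

**Proof.** Put $n=k-1$ and $\eta=\epsilon/2$, and root $T$ at $\ell_k$. Let the height $h(x)\in[-1,1]$ be the distance from the root, shifted so that the first branch point has height 0. For distinct $i,j\le n$, let $u_{ij}$ be the height at which the paths from the root to $\ell_i$ and $\ell_j$ separate. Set $u_{ii}=1$.

The matrix $u$ depends continuously on $T$. It belongs to the compact set $B$ of symmetric matrices with entries in $[0,1]$, diagonal 1, smallest entry 0, and $u_{ij}\ge\min\{u_{il},u_{lj}\}$. By this ultrametric inequality, a matrix in $B$ has at most $n-1$ distinct off-diagonal values, one of which is 0. Hence
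$$\dim B\le k-3<r(r+1)/2,\qquad\text{where } r:=d-2\ge3.$$

Let $p(x)\in[0,1]^n$ list the distances from $x$ to the paths from the root to $\ell_1,\dots,\ell_n$. Both $h$ and $p$ are continuous in $(T,x)$. If $x$ lies at height $t$ on the path to $\ell_i$, then $p(x)$ equals
$$p_u(i,t):=\big((t-u_{ij})_+\big)_{j\le n}.$$
This formula makes sense for all $u\in B$. Define $g(p):=\sum_{j=1}^np_j^{2j}$. Let $S$ be the set of pairs $\big(u,\ p_u(i,t)-p_u(l,t)\big)$ with $u\in B$, $i\ne l$,
$$u_{il}+\eta\le t\le1,\qquad\text{and}\qquad g(p_u(i,t))=g(p_u(l,t)).$$
The set $S$ is compact. Its vectors are nonzero, since their $l$th coordinate is at least $\eta$.

We claim that the fibres of $S$ are finite. Fix $u,i,l$, and consider an interval above $u_{il}$ between consecutive values of the entries of $u$. On this interval,
$$g(p_u(i,t))-g(p_u(l,t))=\sum_j\Big[(t-u_{ij})_+^{2j}-(t-u_{lj})_+^{2j}\Big].$$
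The $j$th term is either zero or a polynomial of degree $2j-1$ or $2j$. The $l$th term is nonzero. Nonzero terms have distinct degrees, so the sum is a nonzero polynomial. This proves the claim.

Let $(Q_u)$ be given by Theorem 2.1. For each $u$, choose any $r\times n$ matrix $M_u$ with $M_u^\top M_u=Q_u$, and put
$$F_T(x):=\big(h(x),\ \delta\,g(p(x)),\ \delta\,M_up(x)\big)\in\mathbb R^d.$$
Output distances depend on $M_u$ only through $Q_u$, so $F$ is stable. The functions $h$ and $p_j$ are 1-Lipschitz, and the $Q_u$ are bounded. We can therefore fix $\delta>0$ so that every $F_T$ is $(1+\epsilon)$-Lipschitz. With $Z=F_T(T)$, this gives
$$d_Z(F_T(x),F_T(y))\le d_T(x,y)+\epsilon .$$

For the reverse inequality, let $\pi:T\to T$ move each point a distance $\eta$ towards the root, stopping if it arrives there. Suppose $F_T(x)=F_T(y)$ with $x\ne y$. Then $x$ and $y$ lie at a common height $t$, on the paths to distinct leaves $\ell_i$ and $\ell_l$. Since $Q_u$ is positive on $S_u$, we have $t<u_{il}+\eta$. Thus $\pi(x)=\pi(y)$. As $T$ is compact, it follows that $\pi=\bar\pi\circ F_T$ for a continuous map $\bar\pi:Z\to T$. Moreover,
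$$h(\bar\pi(z))=\max\{z_1-\eta,\ h(\ell_k)\}$$
is a 1-Lipschitz function of $z$.

Now take any $x,y\in T$ and any path in $Z$ from $F_T(x)$ to $F_T(y)$. Its image under $\bar\pi$ visits the lowest point $w$ of the arc from $\pi(x)$ to $\pi(y)$. The length of the path is therefore at least
$$h(\pi(x))+h(\pi(y))-2h(w)=d_T(\pi(x),\pi(y))\ge d_T(x,y)-\epsilon.\qquad\square$$

**Corollary 2.1.** *For $k\ge4$, let $d^*(k)$ be the least dimension in which stable methods on $\mathcal T_k$ can have arbitrarily small distortion on all trees. Let $d_0$ be the least positive integer with $d_0(d_0+1)/2\ge k$. Then*
$$d_0\le d^*(k)\le d_0+2.$$
*In particular, $d^*(k)=\sqrt{2k}+O(1)$.*

**Proof.** We have $d_0\ge3$. Apply Theorem 2.2 with $d=d_0-1$, which also covers smaller dimensions, and Theorem 2.3 with $d=d_0+2$. □

### 2.4. Methods limited to d+1 leaves

The method of Theorem 2.3 is allowed three freedoms: its coordinates may jump, the dimension spanned by its picture may vary, and it may use the labels. Each is necessary for quadratic growth. Consider the following properties.

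- *Continuous coordinates:* $F_T(x)$ is continuous in $(T,x)$.
- *Full dimension:* $F$ is stable, and every $F_T(T)$ affinely spans $\mathbb R^d$.
- *Label-blindness:* $D_F(T',\phi(x),\phi(y))=D_F(T,x,y)$ for every isometry $\phi:T\to T'$, whether or not it respects the labels.

**Theorem 2.4.** *Let $d\ge2$.*

*(a) For $k=d+1$, there is a $d$-dimensional method on $\mathcal T_k$ with all three properties, for which every $F_T$ is 1-Lipschitz, injective, and of distortion 0.*

*(b) For $k\ge d+2$, every $d$-dimensional method on $\mathcal T_k$ with at least one of the three properties folds some tree.*

**Proof.** (a) Identify $\mathbb R^d$ with the vectors of sum zero in $\mathbb R^k$. For a nonempty proper set $A$ of leaves, let $e(A)$ be the unit vector in the direction $\mathbf 1_A-(|A|/k)\mathbf 1$. Put $e(\emptyset)=0$, and define
$$m_i(x):=\tfrac12\big(d_T(\ell_k,x)+d_T(\ell_k,\ell_i)-d_T(x,\ell_i)\big),\qquad F_T(x):=\int_0^1e(\{i:m_i(x)>t\})\,dt.$$
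This is the Lovász extension of $e$ evaluated at $m(x)$, and it is continuous in $(T,x)$.

Suppose $x$ moves at unit speed along an edge, with the set $A$ of leaves ahead of it. Then $F_T(x)$ moves with velocity $e(A)$. This holds in both directions, since $e(A^c)=-e(A)$. Relabelling the leaves thus changes the picture by a translation and a permutation of coordinates. The vectors $e(\{i\})$ span $\mathbb R^d$, so the picture has full dimension.

Given $x\ne y$, extend the arc from $x$ to $y$ to an arc from a leaf $\ell_i$ to a leaf $\ell_j$. Along it, the $j$th coordinate of $F_T$ minus the $i$th is strictly increasing. Hence $F_T$ is injective. It preserves the lengths of arcs, so its distortion is 0.

(b) For $v\in P^d$, attach a leaf by an edge of length 2 to each port of the spine of $v$. Attach any further leaves in the same way at port 1, and rescale. Let $z(v)$ be the difference between the images of the two ends of the spine. These ends are at distance at least $1/3$, and $z(-v)=-z(v)$. If the coordinates are continuous, the Borsuk–Ulam theorem gives a zero of $z$.

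Suppose instead that $F$ has full dimension. Let the spine shrink to a point, so that the trees are parametrized by the cone $C$ over $P^d/\pm$. Every point of a tree lies at some fraction of the way between two labelled leaves, and points specified in this way vary continuously. Affine spanning is an open condition on distances. By compactness, there are finitely many such points $a_0,\dots,a_N$ whose images affinely span $\mathbb R^d$ for all parameters in $C$.

The Gram matrix of the vectors $b_j=F_T(a_j)-F_T(a_0)$ is continuous and has rank $d$. Its ranges form a vector bundle over $C$, which is trivial because $C$ is contractible. The vector $(\langle z(v),b_j\rangle)_{j\le N}$ lies in this range, and is continuous and odd in $v$. By the Borsuk–Ulam theorem it vanishes for some $v$. Since the $b_j$ span, $z(v)=0$.

Finally, a label-blind method sends the leaves of the equilateral star to $k$ equidistant points. As $k>d+1$, these points coincide. □

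By Theorems 2.2 and 2.4(a), the largest number of leaves that a stable planar method can always display is exactly three.

## 3. Applications

### 3.1. Signatures and pictures of metric trees

Recall from [21] that the normalized centrality is the negative eccentricity, rescaled affinely to $[0,1]$. Write $\mathrm{Dgm}$ for the 0-dimensional persistence diagram of its sublevel filtration, and $d_{\rm b}$ for the bottleneck distance. An $\epsilon$-correspondence is a correspondence under which distances differ by at most $\epsilon$. Corollary 2.1 of [21] states that if a positively weighted graph $G$ with largest weight $w_{\max}$ admits an $\epsilon$-correspondence with $T$, and its eccentricity is not constant, then
$$d_{\rm b}(\mathrm{Dgm}(T),\mathrm{Dgm}(G))\le\frac{\max\{\epsilon/2,w_{\max}\}+5\epsilon}{\operatorname{rad}(T)}.\tag{4}$$
Our pictures satisfy this hypothesis.

**Corollary 3.1.** *Let $0<\epsilon<1/8$, let $F$ be the method of Theorem 2.3 or 2.4(a), and let $T\in\mathcal T_k$. For every small enough $w>0$ and every sufficiently dense finite $P\subset T$, the Rips graph $G$ of $F_T(P)$ at scale $w$, with Euclidean weights, satisfies $d_{\rm b}(\mathrm{Dgm}(T),\mathrm{Dgm}(G))\le22\epsilon$.*

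**Proof.** Let $d_w$ be the infimal length of chains in $Z=F_T(T)$ with steps at most $w$. By the Arzelà–Ascoli theorem, $d_w$ increases to $d_Z$ as $w\downarrow0$. The convergence is uniform, since these functions are uniformly Lipschitz when pulled back to $T\times T$. For small $w\le\epsilon$, we thus have $d_G\ge d_w\ge d_T-3\epsilon/2$ on $P$.

Let $P$ be $\delta$-dense. Subdivide an arc of $T$ into steps of length at most $w/2$, and move each subdivision point to $P$. For small $\delta$ this gives
$$d_G\le(1+\epsilon)d_T+O(\delta/w)\le d_T+3\epsilon/2.$$
Pair each point of $T$ with the images of the sample points within distance $\delta\le\epsilon/4$. This is a $2\epsilon$-correspondence. The eccentricity of $T$ ranges from $1/2$ to $1$, so that of $G$ is not constant. Now apply (4) with $\operatorname{rad}(T)=1/2$. □

In the plane, crossings are not confined to exceptional trees. Near a multifurcation that is drawn correctly and stably, they occur for most branching orders once $k\ge5$. Recall that there are $(2k-5)!!$ bifurcating shapes with $k$ labelled leaves.

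**Proposition 3.1.** *Let $X\in\mathcal T_k$ be a star. Let $F$ be a planar method such that $F_X$ is injective and $D_F$ is continuous at every $(X,x,y)$. Then, in some neighborhood of $X$, at most a fraction $2^{k-2}/(k-1)!$ of the bifurcating shapes contain a tree that $F$ embeds.*

**Proof.** For a tree embedded in the plane, follow the difference of the two image points along the loop (2). Its winding number is $\pm1$, and the sign gives the cyclic order of the three leaves. This is Wu's invariant [22]. It can be checked on a straight tripod, to which the general case reduces by isotopy. The same holds for every triple of leaves.

The map $F_X$ is continuous and injective, so its image contains three non-collinear points. Use the corresponding points of nearby trees $T$ to align the pictures by rigid motions. For $T$ close to $X$, the loops of $T$ are then uniformly close to those of $X$, and have the same winding numbers. If $T$ is embedded, it therefore has the cyclic leaf order of $X$, up to reversal.

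The shapes compatible with one cyclic order correspond to the triangulations of a $k$-gon. There are $(2k-4)!/((k-2)!\,(k-1)!)$ of these. Dividing by $(2k-5)!!$ gives the claim. □

**Remark 3.1.** For diffusion maps, the number $d+1$ can be seen directly. Take a star with $k\ge d+2$ arms of lengths
$$3L_k>L_1>\dots>L_d>L_{d+1}=\dots=L_k,$$
and consider the Laplacian with Neumann–Kirchhoff conditions. An eigenfunction that vanishes at the center requires $\cos(\omega L_i)=0$ on two arms, which is impossible for frequencies $\omega<\pi/(2L_k)$. The other eigenfunctions are multiples of $\cos(\omega(L_i-t))/\cos(\omega L_i)$ at distance $t$ along arm $i$, where $\sum_i\tan(\omega L_i)=0$.

This equation has exactly $d$ roots in $(0,\pi/(2L_k))$, one between each pair of consecutive poles. The first $d$ nonconstant eigenfunctions therefore agree on the last $k-d$ arms. The $d$-dimensional diffusion map shows at most $d+1$ distinct arms, even when all $k$ lengths are nearly equal.

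### 3.2. Cell trajectory data

In practice an algorithm receives finitely many cells. Let $c_1(T),\dots,c_n(T)$ be points that are $\delta$-dense in $T$ and vary continuously with $T\in\mathcal T_k$. Equally spaced points on all leaf-to-leaf paths are an example. Suppose their expression profiles also vary continuously with $T$. Any algorithm whose output distances depend continuously on its input then satisfies the following hypothesis.

**Corollary 3.2.** *Let $d\ge2$ and $k>d(d+1)/2$. Let $y_1(T),\dots,y_n(T)\in\mathbb R^d$ be the displayed cells, and suppose their pairwise distances are continuous in $T$. Then some tree has points $x,x'$ with $d_T(x,x')\ge1/5$ such that no hyperplane strictly separates the displayed cells within $2\delta$ of $x$ from those within $2\delta$ of $x'$.*

**Proof.** Let $F_T(x)$ be the average of the $y_j(T)$ with weights $(2\delta-d_T(x,c_j))_+$. Whenever $\sum_ja_j=0$, we have
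$$\Big\|\sum_ja_jy_j\Big\|^2=-\tfrac12\sum_{i,j}a_ia_j\|y_i-y_j\|^2.$$
Hence $F$ is stable. The fold given by Theorem 2.2 is a common point of the convex hulls of the two groups. □

### 3.3. Other shapes

Theorem 2.1 is not specific to trees. It gives a stable counterpart of the classical embedding dimension $2s+1$, at an additional cost of about $\sqrt{2m}$ for $m$ parameters. This covers families of graphs with cycles, and of stratified spaces.

**Corollary 3.3.** *Let $(X_b)_{b\in B}$ be the fibres of a compact semialgebraic subset of $B\times\mathbb R^N$, where $B$ is compact and semialgebraic. Suppose $\dim B\le m$ and $\dim X_b\le s$ for all $b$. Let $r\ge3$ satisfy $m<r(r+1)/2$, and let $\eta>0$. Then there are maps $F_b:X_b\to\mathbb R^{2s+1+r}$ such that $\|F_b(x)-F_b(y)\|$ is continuous in $(b,x,y)$, and positive whenever $\|x-y\|\ge\eta$.*

**Proof.** Consider polynomial maps $g:\mathbb R^N\to\mathbb R^{2s+1}$ of degree at most $2m+1$. Suppose $g$ identifies infinitely many pairs of distinct points in some $X_b$. Then we can choose $m+1$ of these pairs, each containing a point not used before. By interpolation, such a choice imposes $(m+1)(2s+1)$ independent linear conditions on $g$.

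The choices of $b$ and of the pairs form a semialgebraic set of dimension at most $m+2s(m+1)$, which is less than the number of conditions. A generic $g$ therefore identifies only finitely many pairs in each fibre. Apply Theorem 2.1 to
$$S=\{(b,x-y):x,y\in X_b,\ \|x-y\|\ge\eta,\ g(x)=g(y)\}.$$
Finally, put $F_b(x)=(g(x),M_bx)$, where $M_b$ is an $r\times N$ matrix with $M_b^\top M_b=Q_b$. □

## 4. Discussion and conclusion

A single tree needs two dimensions, whereas a stable rule for all trees with $k$ leaves needs $\sqrt{2k}+O(1)$. It needs exactly $k-1$ if it has continuous coordinates, has full dimension, or is label-blind. In particular, no stable replacement for the planar diffusion map in the pipeline of [21] can preserve geodesic distances on all trees with four leaves. The remaining options are to use more dimensions, to accept jumps, or to compute the signature before drawing the picture.

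The results have three limitations. First, apart from Proposition 3.1, the lower bounds concern the worst case. They do not show that this obstruction caused the particular errors observed in [21], and a folded picture may still happen to have the correct diagram. Second, Theorem 2.3 is an existence result. It provides neither an efficient algorithm nor an explicit bound on how far apart distinct branches are drawn. Third, Corollary 2.1 leaves three possible values for $d^*(k)$. The first open case is whether a stable method in $\mathbb R^3$ can display all trees with five leaves. Four leaves are possible, and seven are not.
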